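# Robust Gittins Index Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Gittins's theorem solves the discounted multi-armed bandit by attaching an index to each arm. If the transition probabilities are only known to lie in rectangular uncertainty sets, a robust index can still be defined, but the theorem may fail. We determine the uncertainty sets for which it holds: they are exactly the δ-contamination sets. For every other compact convex set no index rule is optimal, and for every other rational polytope finding an optimal pull is #P-hard. The general problem is PSPACE-hard. We also show that the loss is bounded. For arbitrary rectangular sets and nonnegative rewards, the robust Gittins index policy earns at least half of the optimal worst-case reward. A second policy earns a fraction $1-1/e$ of the Lagrangian bound, and this constant is tight.

## 1 Introduction

Many sequential decisions amount to choosing which of several independent projects to advance. When each project is a known Markov chain, it is optimal to advance one with the largest Gittins index [8]. The chains, however, usually have to be estimated. A firm that ranks its research projects, for example, may have only rough estimates of their chances of passing each stage. The robust bandit model of Caro and Das Gupta [3] therefore lets nature choose every transition distribution from an uncertainty set, and evaluates a policy by its worst-case reward.

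Little is known about this model. Each arm has a robust index, but the resulting policy need not be optimal [3, 12]. To our knowledge, three questions have remained unanswered. For which uncertainty sets does Gittins's theorem survive? Can the robust index policy be arbitrarily bad? Does some other efficient policy attain the optimum?

We answer them by starting from an observation of Wang, Miao and Zou [21] on robust constrained reinforcement learning: a sum of robust value functions is not the robust value function of the summed rewards, because the summands have different worst-case kernels. They meet this as an obstacle to strong duality. It is relevant here because, from the viewpoint of one arm, the other arms act as a *random Lagrange multiplier*. Gittins's theorem rests on averaging one-arm value functions over that multiplier. Under uncertainty, each value of the multiplier has its own worst-case kernel. Our contributions come from analyzing this discrepancy.

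- **Exact optimality.** Under δ-contamination, one kernel is worst for all multipliers at once. We deduce that the robust index policy is optimal (Theorem 3).
- **A converse.** Every other uncertainty set has two multipliers with no common worst-case distribution. We use them to rule out every index rule, at every discount factor (Theorem 4).
- **Hardness.** The same discrepancy gives a dichotomy for polytopes between polynomial time and #P-hardness. It also gives PSPACE-hardness in general (Theorem 5).
- **Constant-factor guarantees.** The one-arm value is not convex in the multiplier, so the classical argument breaks down. We restore convexity by averaging over larger multipliers and obtain the factor $1/2$ for the index policy (Theorem 1). A random-order policy attains $1-1/e$ (Theorem 2).

The closest earlier work falls into three groups.

**Robust bandits.** Caro and Das Gupta [3] define the robust index, show that it can be suboptimal, and assess heuristics numerically. Kim and Lim [12] study a version in which nature pays an entropy penalty, and derive instance-dependent performance bounds. Li [14] treats a Bayesian version with multiple priors. Cohen and Treetanthiploet [5] ask in what sense the robust index is optimal, and prove an index theorem for a relaxed notion of optimality. Their Example 3.9 shows that ambiguous and random draws do not commute, which is the effect our converse exploits. We keep the standard worst-case criterion throughout.

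**Bandit superprocesses and prophet inequalities.** In a superprocess the agent, rather than nature, controls each arm. Whittle [22] proved an index theorem when the best control does not depend on the multiplier. Brown and Smith [1] showed that his integral formula is an upper bound in general. Lemma 2 below adapts Whittle's argument to an adversary. Related approximation results appear in [4, 17]. The random-arrival argument for Theorem 2 follows ideas from correlation gaps [2] and prophet secretary problems [7, 13]. None of these works has an adaptive adversary inside the arms.

**Robust MDPs.** Robust dynamic programming is developed in [11, 15], and the contamination model goes back to Huber [9]. The complexity of explicitly listed robust MDPs is studied in [19]. Those results do not decide our questions, since the joint state space of a bandit is exponentially large.

## 2 Preliminaries

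**Robust bandit.** Fix $\gamma\in(0,1)$. Arm $i\in\{1,\dots,n\}$ has a finite state space $\mathcal S_i$. Each $s\in\mathcal S_i$ has a reward $r(s)\ge0$ and a nonempty compact convex uncertainty set $\mathcal P_s\subseteq\Delta(\mathcal S_i)$, where $\Delta$ denotes the probability simplex. Write $\sigma_s(v)=\min_{p\in\mathcal P_s}p^\top v$.

At the joint state $x=(x_1,\dots,x_n)$, the agent pulls one arm $i$ and receives $r(x_i)$. Nature, knowing the history and the pull, chooses $p\in\mathcal P_{x_i}$. Arm $i$ moves according to $p$, and the other arms stay fixed.

The value $V^\pi(x)$ of a policy $\pi$ is the infimum, over nature's strategies, of the expected discounted reward. Let $x[i\to s]$ denote $x$ with its $i$th entry replaced by $s$. The optimal value is the unique solution of [11, 15]
$$
V(x)=\max_i Q_i(x),\qquad Q_i(x)=r(x_i)+\gamma\,\sigma_{x_i}\big(V(x[i\to\cdot])\big).\tag{1}
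$$
Arm $i$ is an *optimal pull* if $Q_i(x)=V(x)$.

**Robust index.** Consider one arm together with the option of retiring for a payment $\lambda\ge0$. Its value solves
$$
\phi(s,\lambda)=\max\big\{\lambda,\ r(s)+\gamma\sigma_s(\phi(\cdot,\lambda))\big\}.
$$
The surplus $\psi=\phi-\lambda$ solves
$$
\psi(s,\lambda)=\big[r(s)-(1-\gamma)\lambda+\gamma\sigma_s(\psi(\cdot,\lambda))\big]^+.\tag{2}
$$
Both right-hand sides are monotone contractions. Hence $\phi$ is nondecreasing in $\lambda$, $\psi$ is nonincreasing, and both are continuous.

The expression inside the brackets in (2) is strictly decreasing in $\lambda$. Its unique zero $G(s)\ge r(s)/(1-\gamma)$ is the *robust Gittins index* [3]. Thus $\phi(s,\lambda)=\lambda$ for $\lambda\ge G(s)$, and
$$
\phi(s,\lambda)=r(s)+\gamma\sigma_s(\phi(\cdot,\lambda))\qquad\text{for }\lambda\le G(s).\tag{3}
$$
A *robust index policy* always pulls an arm maximizing $G(x_i)$, with arbitrary tie-breaking.

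**Ordinary bandit.** An arm is *ordinary* if all its uncertainty sets are singletons. For an ordinary arm, $\phi(s,\cdot)$ is convex [22], and the indices are computable in polynomial time [20]. If all arms are ordinary, Whittle's formula [22] states that
$$
V(x)=\int_0^\infty\Big(1-\prod_i\partial_\lambda\phi(x_i,\lambda)\Big)d\lambda.\tag{4}
$$
We call an absorbing state with reward $(1-\gamma)g$ an *annuity of value $g$*. An annuity of value $0$ is *dead*.

## 3 Robust Markovian Bandits

In this section the uncertainty sets are arbitrary. Replacing the constraint of one pull per period by a price $(1-\gamma)\lambda$ per pull gives the Lagrangian bound
$$
\Lambda(x)=\min_{\lambda\ge0}\Big\{\lambda+\sum_i\psi(x_i,\lambda)\Big\}.\tag{5}
$$

**Lemma 1.** $V(x)\le\Lambda(x)$.

Lower bounds are harder to obtain. Formula (4) treats each $\partial_\lambda\phi$ as a distribution function, and under uncertainty it need not be one.

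For example, let $\gamma=0.9$. At a state $s$ with reward $0$, let nature choose between an annuity of value $1$ and a state that pays $1/2$ once and then dies. Near $\lambda=5/9$,
$$
\phi(s,\lambda)=\gamma\min\{1,\ \tfrac12+\gamma\lambda\}.
$$
The worst-case kernel changes at $5/9$, and $\phi(s,\cdot)$ has a concave kink there.

We therefore look for a convex substitute for $\phi$. An *excursion* from $S_0=s$ pulls the arm until the time $\tau=\inf\{t\ge1:G(S_t)\le G(s)\}$. For a function $v$ on the states of the arm, define
$$
\mathcal E_s(v)=\inf_{\text{nature}}\ \mathbb E\Big[\sum_{t<\tau}\gamma^tr(S_t)+\gamma^\tau v(S_\tau)\Big],
$$
where the last term is zero if $\tau=\infty$. A family of functions $f(s,\cdot)$ on $[0,\infty)$ is *admissible* if, for every state $s$:

1. $f(s,\cdot)$ is convex and nondecreasing;
2. $f(s,\lambda)=\lambda$ for $\lambda\ge G(s)$;
3. $f(s,\lambda)\le\mathcal E_s(f(\cdot,\lambda))$ for $\lambda\le G(s)$.

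**Lemma 2.** If $f$ is admissible, every robust index policy $\pi$ satisfies
$$
V^\pi(x)\ge W_f(x):=\int_0^\infty\Big(1-\prod_i\partial_\lambda f(x_i,\lambda)\Big)d\lambda .
$$

Condition 3 must hold for every choice of nature. This suggests convexifying by a linear average, which commutes with every kernel. The following average works.

**Lemma 3.** The family
$$
f(s,\lambda)=\max\Big\{\phi(s,0),\ \lambda+\int_0^1\psi(s,\lambda/u)\,du\Big\}
$$
is admissible.

**Theorem 1.** In every robust bandit, every robust index policy $\pi$ satisfies
$$
V^\pi(x)\ge\tfrac12\Lambda(x)\ge\tfrac12V(x).
$$

The next policy has a better guarantee. It solves $n$ one-arm problems and visits each arm once.

> **Algorithm 1: Random-order retirement**
>
> **Input:** the arms and the initial state $x$.
>
> 1. Draw a uniformly random ordering $j_1,\dots,j_n$ of the arms.
> 2. Set $v_0=0$ and $v_k=\phi(x_{j_k},v_{k-1})$ for $k=1,\dots,n$.
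> 3. For $k=n,\dots,1$, pull arm $j_k$ as long as its index exceeds $v_{k-1}$.
> 4. Afterwards, pull arbitrarily.

**Theorem 2.** Algorithm 1 has worst-case value at least $(1-1/e)\Lambda(x)$, even if nature is told the ordering. For every $c>1-1/e$, some bandit has $V(x)<c\Lambda(x)$.

The bandits in the second statement are ordinary. Model uncertainty therefore does not enlarge the worst-case ratio $\Lambda/V$.

## 4 δ-Contamination Uncertainty Set

A nonempty set $N$ of states of an arm is *closed* if, for every $s\in N$, all distributions in $\mathcal P_s$ are supported on $N$. An arm is *contaminated* if it has a closed set $N$ such that, for every state $s$,
$$
\mathcal P_s=\{(1-\delta_s)p_s+\delta_sq:\ q\in\Delta(N)\}
$$
for some distribution $p_s$ and some $\delta_s\in[0,1]$. Taking $N=\mathcal S_i$ and $\delta_s=\delta$ gives the uncertainty set used in [21].

Nature sends the contaminating mass to a state of least value. That state generally depends on the policy and the reward, and its dependence on the policy underlies the non-convexity argument in [21]. For the retirement problems, however, a single state serves for all multipliers.

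**Lemma 4.** Let $N$ be closed and let $w\in N$ have the least robust index in $N$. Then $w$ minimizes $\phi(\cdot,\lambda)$ over $N$ for every $\lambda\ge0$.

**Theorem 3.** If all arms are contaminated, every robust index policy is optimal. Moreover, $G=\min_{w\in N}G^w$ on each arm, where $G^w$ is the ordinary Gittins index for the kernel $(1-\delta_s)p_s+\delta_se_w$ and $e_w$ is the point mass at $w$.

Every two-state arm is contaminated, whatever its uncertainty sets. So Gittins's theorem always holds for two-state arms.

For the converse, fix a nonempty compact convex set $\mathcal P\subseteq\Delta([d])$, where $[d]=\{1,\dots,d\}$, and write $\sigma(v)=\min_{p\in\mathcal P}p^\top v$. We call $\mathcal P$ a *contamination set* if it equals $(1-\delta)p+\delta\Delta([d])$ for some distribution $p$ and some $\delta\in[0,1]$. The next lemma shows that all other sets are non-additive in a form that an arm can realize.

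**Lemma 5.** If $\mathcal P$ is not a contamination set, there are $w\in[d]$ and $u,k\in\mathbb R_{\ge0}^d$ with $u_w=k_w=0$ and $k_s\in[1-\gamma,1]$ for $s\ne w$, such that
$$
\sigma(u+k)>\sigma(u)+\sigma(k).
$$

A *$\mathcal P$-arm* has states $0,1,\dots,d$ and arbitrary nonnegative rewards. State $0$ has uncertainty set $\mathcal P$, and the other states have known transitions within $[d]$. A *$\mathcal P$-bandit* consists of $\mathcal P$-arms and ordinary arms.

An *index rule* assigns to each state a number that depends only on that state, its arm and $\gamma$. It is optimal for a class of bandits if, throughout the class, every arm with the largest number is an optimal pull.

**Theorem 4.** For every $\gamma\in(0,1)$, the following are equivalent.

- (a) $\mathcal P$ is a contamination set.
- (b) The robust Gittins index is optimal for $\mathcal P$-bandits.
- (c) Some index rule is optimal for $\mathcal P$-bandits.

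For $d\ge3$, small total-variation and KL balls around an interior point are not simplices. No index rule is therefore optimal for them. The next theorem extends this obstruction from index rules to efficient algorithms. Input numbers are rationals written in binary.

**Theorem 5.** Fix a rational $\gamma\in(0,1)$.

1. Let $\mathcal P$ be a fixed rational polytope. If it is a contamination set, an optimal pull in a $\mathcal P$-bandit can be found in polynomial time. Otherwise this task is #P-hard under Turing reductions, even with only two $\mathcal P$-arms.
2. Finding an optimal pull in a robust bandit is PSPACE-hard, even if every uncertainty set is a singleton or the simplex on two successor states.

## 5 Examples

Two families show how far the constants of Section 3 could be improved.

**Rare prizes.** Take $n$ ordinary arms. The first pull of each pays nothing. It leads to an annuity of value $1$ with probability $1/n$, and to a dead state otherwise. Then $V\le1-(1-1/n)^n$, while
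$$
\psi(x_i,\lambda)=\big[\gamma(1-\lambda)^+/n-(1-\gamma)\lambda\big]^+ .
$$
Hence $\Lambda\to1$ as $\gamma\to1$. Letting $n\to\infty$ proves the second statement of Theorem 2.

**Revealing too much.** Arm $j\in[n]$ starts at a state $a_j$ with reward $2(1-\gamma)$. It moves to $b_j$ with probability $1/j$ and dies otherwise. State $b_j$ pays nothing. There, nature chooses between an annuity of value $1$ and a state that pays $j/n$ once and then dies.

We have $G(a_j)\ge2$ and $G(b_j)\le1$, so a robust index policy begins by pulling every $a_j$. Let $T_n$ be the sum of those $j$ for which $b_j$ is reached. Nature chooses the single payments if $T_n\le n$, and the annuities otherwise. Therefore
$$
V^\pi\le2n(1-\gamma)+\mathbb E\min\{1,T_n/n\}.
$$
On the other hand,
$$
\phi(a_j,\lambda)\ge\gamma\Big[(1-\tfrac1j)\lambda+\tfrac{\gamma}{j}\min\{1,\tfrac jn+\gamma\lambda\}\Big].
$$
Run Algorithm 1 with the fixed ordering $j_k=n+1-k$. Induction gives $\liminf_{\gamma\to1}v_k\ge k/n$, and $V\ge v_n$ by Appendix C.

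Finally, $T_n/n$ converges in distribution to the Dickman law [10]. Its density on $[0,1]$ is $e^{-\gamma_E}$, where $\gamma_E$ is Euler's constant. The worst-case ratio $V^\pi/V$ is thus at most $1-e^{-\gamma_E}/2<0.72$.

## 6 Conclusion

Gittins's theorem survives rectangular model uncertainty precisely for contamination sets. For other sets no index rule is optimal, and for other rational polytopes exact optimization is #P-hard. The robust index policy nevertheless loses at most a factor of two, and the Lagrangian bound is always within a factor $e/(e-1)$ of the optimum.

**Limitations.** We do not determine the exact worst-case ratio of the robust index policy, which lies between $1/2$ and $0.72$. The hardness results use exponentially small gaps and do not exclude an approximation scheme. The penalized model of [12] is not treated.

# Appendix

## A Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Fix $\lambda$ and put $U(x)=\lambda+\sum_j\psi(x_j,\lambda)$. By (2), for every $i$,
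$$
r(x_i)+\gamma\sigma_{x_i}(U(x[i\to\cdot]))\le\lambda+\psi(x_i,\lambda)+\gamma\sum_{j\ne i}\psi(x_j,\lambda)\le U(x).
$$
The operator in (1) is a monotone contraction, so $V\le U$. ∎

**Proof of Lemma 2.** Each strategy of nature on an excursion from $s$ determines
$$
R=\mathbb E\sum_{t<\tau}\gamma^tr(S_t),\qquad \omega(s')=\mathbb E\big[\gamma^\tau\mathbf 1\{\tau<\infty,\ S_\tau=s'\}\big].
$$
Let $\mathcal K_s$ be the set of these pairs, so that
$$
\mathcal E_s(v)=\inf_{(R,\omega)\in\mathcal K_s}\big(R+\omega^\top v\big).
$$
Each $\omega$ has total mass $|\omega|\le\gamma$ and is supported on states of index at most $G(s)$. In particular, $\mathcal E_s$ is concave, monotone and $\gamma$-Lipschitz in the supremum norm.

By conditions 1 and 2, the right derivative of $f(s,\cdot)$ is the distribution function of a random variable $Y_s\in[0,G(s)]$, and
$$
f(s,\lambda)=\mathbb E\max\{Y_s,\lambda\}.
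$$
Taking these variables independent across arms gives $W_f(x)=\mathbb E\max_jY_{x_j}$.

Let $I(x)$ be the set of arms of largest index, and let $i\in I(x)$. Put $Y=\max_{j\ne i}Y_{x_j}$, with $Y=0$ if $n=1$. Then $Y\le G(x_i)$, and $W_f(x[i\to s])=\mathbb Ef(s,Y)$ for all $s$. Condition 3 and concavity give
$$
W_f(x)=\mathbb Ef(x_i,Y)\le\mathbb E\,\mathcal E_{x_i}(f(\cdot,Y))\le\mathcal E_{x_i}\big(W_f(x[i\to\cdot])\big).\tag{6}
$$

Let $\underline V$ be the infimum of $V^\pi$ over all robust index policies. Such a policy begins with some $i\in I(x)$. It then completes the excursion, because until time $\tau$ arm $i$ is the only arm of largest index. Its continuation is again a robust index policy. Hence
$$
\underline V(x)\ge\min_{i\in I(x)}\mathcal E_{x_i}\big(\underline V(x[i\to\cdot])\big).\tag{7}
$$
Let $c=\max_x(W_f(x)-\underline V(x))^+$. Subtracting (7) from (6), with $i$ attaining the minimum, gives $c\le\gamma c$. So $c=0$. ∎

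## B Proof of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Let $h(s,\lambda)=\lambda+\int_0^1\psi(s,\lambda/u)\,du$, so that $f(s,\lambda)=\max\{h(s,0),h(s,\lambda)\}$.

*Conditions 1 and 2.* There is a finite measure $\nu_s$ on $(0,G(s)]$ with $\psi(s,\lambda)=\nu_s((\lambda,\infty))$. By Fubini's theorem,
$$
h(s,\lambda)=\lambda+\int(1-\lambda/y)^+\,\nu_s(dy).
$$
Thus $h(s,\cdot)$ is convex and equals $\lambda$ for $\lambda\ge G(s)$. The function $f(s,\cdot)$ is convex and minimized at $0$, so it is nondecreasing. Condition 2 follows because $h(s,0)=\phi(s,0)\le\phi(s,G(s))=G(s)$.

*Condition 3.* Let $g=G(s)$, take $(R,\omega)\in\mathcal K_s$, and put $k=1-|\omega|$. For $\mu\le g$, equation (3) holds with multiplier $\mu$ at every state pulled during the excursion. Iterating it up to time $\tau$ gives
$$
\phi(s,\mu)\le R+\omega^\top\phi(\cdot,\mu).\tag{8}
$$
Equivalently, $\psi(s,\mu)\le R-k\mu+\omega^\top\psi(\cdot,\mu)$. At $\mu=g$ both $\psi$ terms vanish, so $R\ge kg$.

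Fix $\lambda\le g$. For every $\mu\ge\lambda$ we then have
$$
\psi(s,\mu)\le R-k\lambda+\omega^\top\psi(\cdot,\mu).\tag{9}
$$
For $\mu\le g$ this follows from (8). For $\mu>g$ it reads $0\le R-k\lambda$, which holds because $R\ge kg$.

Substitute $\mu=\lambda/u$ in (9), integrate over $u\in(0,1)$, and add $\lambda$. This gives $h(s,\lambda)\le R+\omega^\top h(\cdot,\lambda)$. The same inequality holds with $\lambda=0$. Both right-hand sides are at most $R+\omega^\top f(\cdot,\lambda)$. Taking the infimum over $\mathcal K_s$ proves condition 3. ∎

**Proof of Theorem 1.** Assume $\Lambda=\Lambda(x)>0$, and take $f$ from Lemma 3. Using right derivatives, define
$$
a(\mu)=\sum_i\big(1-\partial_\lambda f(x_i,\mu)\big),\qquad a_0(\mu)=\big(\ln(\Lambda/\mu)\big)^+ .
$$
Both functions are integrable, and $a$ is nonincreasing. By (5), $\sum_i\psi(x_i,\mu)\ge(\Lambda-\mu)^+$ for every $\mu\geq 0$. Hence, for every $\lambda\ge0$,
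$$
\int_\lambda^\infty a=\sum_i\big(f(x_i,\lambda)-\lambda\big)\ge\int_0^1(\Lambda-\lambda/u)^+du=\int_\lambda^\infty a_0.\tag{10}
$$
For the last equality, both sides equal $\Lambda-\lambda-\lambda\ln(\Lambda/\lambda)$ when $0<\lambda\le\Lambda$. They equal $\Lambda$ at $\lambda=0$ and vanish for $\lambda>\Lambda$.

The function $e^{-a}$ is bounded, nonnegative, nondecreasing and right-continuous. It is therefore a nonnegative mixture of indicators of half-lines $[\lambda,\infty)$. So (10) implies
$$
\int_0^\infty e^{-a}(a-a_0)\ge0 .
$$
Since $e^{-a_0}-e^{-a}\ge e^{-a}(a-a_0)$, it follows that $\int(1-e^{-a})\ge\int(1-e^{-a_0})$.

Finally, $z\le e^{z-1}$ gives $\prod_i\partial_\lambda f(x_i,\mu)\le e^{-a(\mu)}$. By Lemma 2,
$$
V^\pi(x)\ge\int_0^\infty(1-e^{-a})\ge\int_0^\Lambda\Big(1-\frac\mu\Lambda\Big)d\mu=\frac\Lambda2 .
$$
Lemma 1 completes the proof. ∎

## C Proof of Theorem 2

Fix an ordering. We claim that, from the start of stage $k$, the policy guarantees $v_k$. For $k=0$ this holds because rewards are nonnegative.

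During stage $k$, equation (3) holds with $\lambda=v_{k-1}$ at every state pulled. If the stage ends at a state $s$, then $\phi(s,v_{k-1})=v_{k-1}$. By induction, the untouched arms guarantee this amount. Iterating (3) proves the claim, so the policy guarantees $v_n$.

Now generate the ordering by sorting independent uniform times $U_1,\dots,U_n\in[0,1]$. Define $v(t)$ by starting from $0$ and applying the maps $\phi(x_j,\cdot)$ with $U_j\le t$, in increasing order of $U_j$. Then $v(1)=v_n$.

Let $v_{-j}(t)$ be defined in the same way without arm $j$. Each map is nondecreasing and dominates the identity, so $v_{-j}(t)\le v(t)$. Almost surely,
$$
v(t)=\sum_j\mathbf 1\{U_j\le t\}\,\psi\big(x_j,v_{-j}(U_j)\big).
$$
The process $v_{-j}$ is independent of $U_j$. Thus $m(t)=\mathbb Ev(t)$ is absolutely continuous, and for almost every $t$,
$$
m'(t)=\sum_j\mathbb E\,\psi(x_j,v_{-j}(t))\ge\mathbb E\sum_j\psi(x_j,v(t))\ge\Lambda(x)-m(t).
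$$
The last step uses (5). Since $m(0)=0$, we obtain $\mathbb Ev_n=m(1)\ge(1-1/e)\Lambda(x)$. Tightness was shown in Section 5. ∎

## D Proof of Lemma 4 and Theorem 3

**Proof of Lemma 4.** Let $g=G(w)$. For $\lambda\ge g$, we have $\phi(w,\lambda)=\lambda\le\phi(s,\lambda)$ for every $s$.

For $\lambda\le g$, equation (3) holds throughout $N$. Since $N$ is closed, this is a contracting system on $\mathbb R^N$ in which $\lambda$ does not appear. Hence $\phi(\cdot,\lambda)=\phi(\cdot,g)$ on $N$, and the first case applies. ∎

**Proof of Theorem 3.** In each arm choose $w$ as in Lemma 4, and set $p_s^*=(1-\delta_s)p_s+\delta_se_w$. Then
$$
\sigma_s(\phi(\cdot,\lambda))=(p_s^*)^\top\phi(\cdot,\lambda)\qquad\text{for all }s\text{ and }\lambda.
$$
So $\phi$ is also the retirement value of the ordinary arm with kernel $p^*$. In particular it is convex in $\lambda$, and by (8) it is admissible.

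Lemma 2 gives $V^\pi\ge W_\phi$ for every robust index policy. By (4), $W_\phi$ is the optimal value of the ordinary bandit with kernels $p^*$. Nature can use these kernels, so $V\le W_\phi$. Hence $V^\pi=V$.

For the last assertion, fixing any permitted kernel can only increase $\phi$. So $G\le G^{w'}$ for all $w'\in N$, and equality holds for $w'=w$. ∎

## E Proof of Lemma 5

The function $\sigma$ is superadditive and positively homogeneous. Suppose that $\sigma(u+k)=\sigma(u)+\sigma(k)$ for all $w,u,k$ of the stated form.

Fix $w$. Let $\mathcal U=\{u\ge0:u_w=0\}$, and let $\mathbf 1_{-w}$ be the indicator vector of $[d]\setminus\{w\}$. Take $u,u'\in\mathcal U$. For large $t$, both $t\mathbf 1_{-w}$ and $u'+t\mathbf 1_{-w}$ are positive multiples of permitted vectors $k$. Therefore
$$
\begin{aligned}
\sigma(u+u')+t\sigma(\mathbf 1_{-w})&=\sigma(u+u'+t\mathbf 1_{-w})\\
&=\sigma(u)+\sigma(u'+t\mathbf 1_{-w})\\
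&=\sigma(u)+\sigma(u')+t\sigma(\mathbf 1_{-w}).
\end{aligned}
$$
So $\sigma$ is additive on $\mathcal U$.

Put $m_s=\sigma(e_s)=\min_{p\in\mathcal P}p(s)$ and $\delta=1-\sum_sm_s$. Additivity gives $\sigma(\mathbf 1_{-w})=\sum_{s\ne w}m_s$. A distribution attaining this minimum must equal $m+\delta e_w$.

This holds for every $w$, so convexity gives $\mathcal P\supseteq m+\delta\Delta([d])$. The reverse inclusion holds because every $p\in\mathcal P$ satisfies $p\ge m$. Thus $\mathcal P$ is a contamination set. ∎

## F Proof of Theorem 4

We first prove three lemmas that are also used for Theorem 5.

Suppose that some arms start in states that are never re-entered. Call the first pull of such an arm its *opening*, and let $H_i$ be its reward. Set $H_i=0$ for arms already opened and for all other arms.

**Lemma 6.** Suppose every reward other than these opening rewards is at most $(1-\gamma)C$. If $\max_jH_j-H_i>C/(1-\gamma)$, then arm $i$ is not an optimal pull.

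*Proof.* Let $O$ be the discounted sum of the remaining opening rewards, collected immediately in decreasing order. Then $V\ge O$.

A play that starts with arm $i$ collects at most $O-(1-\gamma)(\max_jH_j-H_i)$ from openings. To see this, take the best such schedule and interchange its first two pulls. All other rewards contribute at most $C$. Hence $Q_i<O\le V$. ∎

In particular, opening rewards $H_i=2C(n+1-i)/(1-\gamma)$ force $n$ arms to be opened first, in the order $1,\dots,n$.

For $k\in[1-\gamma,1]$, a *$(k,g)$-stream* is a state with reward $(1-\gamma)g$ that dies with probability
$$
\rho=\frac{(1-\gamma)(1-k)}{\gamma k}\in[0,1]
$$
at each pull, and otherwise stays put. Equivalently, $k=(1-\gamma)/(1-\gamma+\gamma\rho)$. An annuity is a stream with $k=1$.

**Lemma 7.** Let a robust bandit have value function $V$ and rewards at most $(1-\gamma)g$. Adding an arm that is in a $(k,g)$-stream gives the value $U=kg+(1-k)V$.

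*Proof.* We check (1). A dead arm does not change the value, since $V\ge0$. Pulling the stream gives
$$
(1-\gamma)g+\gamma(1-\rho)U+\gamma\rho V=U.
$$
Pulling an original arm $j$ gives $k(r(x_j)+\gamma g)+(1-k)Q_j\le U$. ∎

Take $w,u,k$ of the form in Lemma 5, and let $L>0$. Let $\mathsf A(u,k,L)$ be the $\mathcal P$-arm in which $w$ is dead and each $s\in[d]\setminus\{w\}$ is a $(k_s,L+u_s/k_s)$-stream.

Suppose the other arms have rewards at most $(1-\gamma)L$ and joint value $y$. By Lemma 7, when $\mathsf A(u,k,L)$ is in a state $s\in[d]$, the total value is
$$
y+u_s+(L-y)k_s.\tag{11}
$$
For $y\in[0,L]$, define
$$
\Gamma(y)=y+\sigma\big(u+(L-y)k\big),\qquad J(y)=\Gamma\Big(\frac{y+L}2\Big)-\frac{\Gamma(y)+\Gamma(L)}2 .
$$

**Lemma 8.** Let a robust bandit have value $y$ and rewards at most $(1-\gamma)L$. Add two arms:

- $\mathsf A=\mathsf A(u,k,L)$, with opening reward $H$;
- an ordinary arm $\mathsf B$ with opening reward $H+\eta$, where $\eta\ge0$, which then becomes an annuity of value $0$ or $L$ with equal probabilities.

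If $(1-\gamma)H>L+\max_{s\ne w}u_s/k_s$, every optimal first pull is $\mathsf A$ or $\mathsf B$, and
$$
Q_{\mathsf A}-Q_{\mathsf B}=\gamma^2J(y)-(1-\gamma)\eta .
$$

*Proof.* Apply Lemma 6, counting only the first pulls of $\mathsf A$ and $\mathsf B$ as openings. It shows that the first two pulls open these arms.

By Lemma 7, once $\mathsf B$ is open, the arms other than $\mathsf A$ have value $y$ or $L$, with equal probabilities. If $\mathsf A$ is opened first, nature chooses before seeing which value occurs. Since (11) is affine in $y$,
$$
Q_{\mathsf A}=H+\gamma(H+\eta)+\gamma^2\Gamma\big((y+L)/2\big).
$$
If $\mathsf B$ is opened first, nature chooses after seeing the outcome, so
$$
Q_{\mathsf B}=H+\eta+\gamma H+\gamma^2\big(\Gamma(y)+\Gamma(L)\big)/2 .
$$
Subtracting gives the claim. ∎

**Proof of Theorem 4.** Theorem 3 with $N=[d]$ gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Suppose (a) fails, and take $w,u,k$ from Lemma 5. The concave function $t\mapsto\sigma(u+tk)$ has asymptotic slope $\sigma(k)$. Its increment on $[0,1]$ exceeds $\sigma(k)$, so it is not affine on $[0,\infty)$. Choose $L$ such that it is not affine on $[0,L]$. Then $J(0)>0$, whereas $J(L)=0$.

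Fix $0<\eta<\gamma^2J(0)/(1-\gamma)$, and apply Lemma 8 to a single annuity. If the annuity has value $0$, the only optimal first pull is $\mathsf A$. If it has value $L$, the only optimal first pull is $\mathsf B$. The arms $\mathsf A$ and $\mathsf B$ are the same in both bandits. An optimal index rule would have to rank each strictly above the other, so (c) fails. ∎

## G Proof of Theorem 5

The polynomial-time statement follows from Theorem 3. For hardness, we first show that optimal pulls reveal values.

**From pulls to values.** Let $\mathcal P$ be a rational polytope that is not a contamination set. The inequality in Lemma 5 is strict, so $u$ and $k$ can be chosen rational. The function $t\mapsto\sigma(u+tk)$ is then concave and piecewise linear, with a rational breakpoint $t^*>0$.

Choose a rational $t_0\in(0,t^*)$ such that $[t^*-t_0,t^*+t_0]$ contains no other breakpoint. Replace $u$ by $(u+(t^*-t_0)k)/t_0$. By homogeneity, there are rational constants $\alpha,\beta$ and $\kappa>0$ such that
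$$
\sigma(zu+tk)=\alpha z+\beta t-\kappa(t-z)^+\qquad(z>0,\ 0\le t\le2z).\tag{12}
$$

Given a robust bandit of value $y$, choose $L>0$ so that its rewards are at most $(1-\gamma)L/2$. Then $y\le L/2$. Apply Lemma 8 with $\mathsf A((L/2)u,k,L)$. By (12),
$$
J(y)=\kappa(L/2-y)/2 .
$$
For $c\in[0,L/2]$, set $\eta=\gamma^2\kappa(L/2-c)/(2(1-\gamma))$. Then
$$
Q_{\mathsf A}-Q_{\mathsf B}=\gamma^2\kappa(c-y)/2.\tag{13}
$$
An optimal pull therefore compares $y$ with $c$. Bisection computes any polynomial number of bits of $y$. Each query adds one $\mathcal P$-arm and one ordinary arm to the given bandit.

**Part 1.** We reduce from counting knapsack solutions, which is #P-hard (see [6]). The input consists of positive integers $a_1,\dots,a_m$ with sum $A$, and an integer $0\le b<A$. For independent fair bits $\xi_i$, let $X=\sum_ia_i\xi_i$. We must compute $\Pr(X\le b)$.

Put $\varepsilon=1/(4A^2)$ and $Z=\gamma^m\prod_i(1-\varepsilon a_i\xi_i)$. The Bonferroni inequalities give
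$$
1-\varepsilon X\le Z/\gamma^m\le1-\varepsilon X+\varepsilon/8 .
$$
Let $z_1=\gamma^m(1-\varepsilon(b+\tfrac12))$ and $z_2=\gamma^m(1-\varepsilon b)$. Then $X\le b$ implies $Z\ge z_2$, and $X>b$ implies $Z\le z_1$. Consequently,
$$
\mathbb E(Z-z_1)^+-\mathbb E(Z-z_2)^+=(z_2-z_1)\Pr(X\le b).\tag{14}
$$

For $z\in\{z_1,z_2\}$, build the following bandit. For $i\le m$, arm $i$ is ordinary, and its opening draws $\xi_i$ and leads to a $\big(1-\gamma(1-\varepsilon a_i\xi_i),\,1\big)$-stream. Arm $m+1$ is $\mathsf A(zu,k,1)$. Force the opening order $1,\dots,m+1$ by Lemma 6.

By repeated use of Lemma 7, the first $m$ arms have joint value $1-Z$ once opened. Nature knows $Z$ when the last arm is opened, and $Z\le\gamma^m\le2z$. By (11) and (12), the value of the bandit is
$$
\sum_{i=1}^{m+1}\gamma^{i-1}H_i+\gamma^{m+1}\Big(1+\alpha z+(\beta-1)\mathbb EZ-\kappa\,\mathbb E(Z-z)^+\Big).
$$
All data have polynomial bit length, and $\mathbb EZ=\gamma^m\prod_i(1-\varepsilon a_i/2)$ is known. The probability in (14) is a multiple of $2^{-m}$, so polynomially many bits of the two values determine it. By (13), optimal pulls in bandits with two $\mathcal P$-arms supply these bits.

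**Part 2.** We reduce from the PSPACE-complete problem of deciding a quantified 3-CNF formula [18]. Let it have $n$ variables, numbered in quantifier order, and $m$ clauses, each on three distinct variables. As in [16], universal variables will be drawn at random.

Split each clause $\ell_1\vee\ell_2\vee\ell_3$ into the mutually exclusive terms
$$
\ell_1,\qquad\neg\ell_1\wedge\ell_2,\qquad\neg\ell_1\wedge\neg\ell_2\wedge\ell_3 .
$$
This gives $M=3m$ terms. Every assignment satisfies exactly as many terms as clauses. Let $\chi_{i,b}(j)=1$ if giving variable $i$ the value $b$ falsifies term $j$, and let it be $0$ otherwise.

Choose an integer $K=O(n+\log M)$ with $M\gamma^K\le2^{-n-1}$. For $j\in[M]$, define
$$
c_j=\sum_{l=j}^M\gamma^{-nKl},\qquad N_{i,b}(j)=K\big(j+\chi_{i,b}(j)\big),
$$
and set $c_{M+1}=0$ and $N_{i,b}(0)=0$. Each $N_{i,b}$ is nondecreasing.

Arm $i$ contains a deterministic chain for each $b\in\{0,1\}$. For $j=1,\dots,M$ in turn, this chain pays $(1-\gamma)c_j$ on $N_{i,b}(j)-N_{i,b}(j-1)$ consecutive pulls. It then dies. The opening of the arm selects one of the two chains. Nature chooses freely if variable $i$ is existential, and a fair coin chooses if it is universal. Force the opening order $1,\dots,n$ by Lemma 6.

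Suppose the openings select $b_1,\dots,b_n$. Rewards along each chain are nonincreasing, so it is feasible and optimal to collect all remaining rewards in decreasing order. The resulting value is
$$
\sum_{j=1}^M(c_j-c_{j+1})\Big(1-\gamma^{\sum_iN_{i,b_i}(j)}\Big)=c_1-\sum_{j=1}^M\gamma^{K\sum_i\chi_{i,b_i}(j)} .
$$
The last sum equals the number of satisfied clauses plus an error in $[0,2^{-n-1}]$. Let $D$ be the largest expectation of this sum that nature can achieve. The value of the bandit is
$$
\sum_{i=1}^n\gamma^{i-1}H_i+\gamma^n(c_1-D).
$$

If the formula is true, then $D\ge m$. If it is false, every strategy of nature leaves a clause unsatisfied with probability at least $2^{-n}$. In that case $D\le m-2^{-n-1}$.

One comparison of the form (13) separates the two cases. For this comparison use $\mathcal P=\operatorname{conv}\{e_1,e_2\}\subset\Delta([3])$, which is a simplex on two states and is not a contamination set in $\Delta([3])$. The whole construction has polynomial size, and every uncertainty set has the required form. ∎
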